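\documentclass[sigconf,nonacm]{acmart}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\opt{\mathsf{OPT}}
\def\ra{\mathbf{RA}}
\def\cA{\mathcal{A}}
\def\cJ{\mathcal{J}}
\def\bbE{\mathbb{E}}
\def\sfs{\mathsf{s}}

\begin{document}
\title[A Short Proof for Unit-Size Multi-Server Jobs]{Scheduling Unit-Size
Multi-Server Jobs with Power-of-Two Needs: A Short Proof of the $\Theta(K)$ Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Online flow time minimization on $K$ servers is revisited for jobs that occupy
several servers at once. All jobs have unit size, and both $K\ge 2$ and the
number of servers needed by each job are powers of $2$. Vaze's main result for
this model is that every deterministic or randomized algorithm has competitive
ratio $\Omega(K)$, and that his algorithm {\bf RA} has ratio at most $K+1$.
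We give short, self-contained proofs of both statements. The upper bound, with
$K$ in place of $K+1$, follows because {\bf RA} never has more unfinished work
than the offline optimum. The lower bounds, $K/8+1/2$ for randomized and $K/2$
for deterministic algorithms, follow from one count on a fixed family of
inputs. A few more lines show that the ratio of {\bf RA} is exactly $K/2$, so
that it is an optimal deterministic algorithm in this model.
\end{abstract}
\maketitle

\section{Introduction}
A {\it multi-server job} can run only while it holds a prescribed number of
servers, called its {\it need}. A scheduler with $K$ servers therefore faces a
packing problem at every step. Finishing many jobs quickly and leaving few
servers idle, which go together in classical scheduling, can now be in conflict.

Much of the work on this model assumes stochastic arrivals. When $K$ and all
needs are powers of $2$, the policy {\it ServerFilling} of Grosof,
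Harchol-Balter and Scheller-Wolf \cite{wcfs} occupies all the servers whenever
the needs of the jobs present add up to at least $K$. Its variant
ServerFilling-SRPT has optimal mean response time in heavy traffic \cite{sfsrpt}.

Vaze \cite{vaze} studied the problem with worst-case inputs. For unit sizes and
power-of-two needs, his main result is that the best competitive ratio is
$\Theta(K)$: every online algorithm has ratio $\Omega(K)$
\cite[Section 4]{vaze}, and an algorithm called {\bf RA} has ratio at most $K+1$
\cite[Section 5]{vaze}. This is the result that we reprove. We are not aware of
any other proof of it. The extensions in \cite{vaze} to unequal sizes and to
resource augmentation are not treated here.

The upper bound in \cite{vaze} takes six lemmas, in the style of the analysis of
SRPT on parallel machines \cite{leonardi}. Jobs are split into $\log K+1$
classes and slots into two types. The excess volume over the optimum is bounded
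for each prefix of the classes by a busy period argument, and these bounds are
combined by a telescoping sum. The deterministic lower bound uses an adaptive
adversary, with two endings and two offline schedules. The randomized one is
argued separately through Yao's principle, for two representative waiting rules.

\subsection{Our Contributions}
All statements below are for unit sizes, with $K\ge2$ and all needs powers of $2$.
\begin{itemize}
\item We prove the deterministic and the randomized lower bound together
(Theorem \ref{thm:lb}). The inputs are neither adaptive nor random, there is one
offline schedule, and nothing is assumed about the form of the online algorithm.

\item We prove that {\bf RA} is $K$-competitive (Theorem \ref{thm:ub}) by
tracking one number, the total remaining volume. Job classes, slot types and
busy periods are not needed. The same proof shows that ServerFilling is
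$K$-competitive, which was left open in \cite{vaze}.

\item As a supplement, we show that the ratio of {\bf RA} is exactly $K/2$, the
best possible for a deterministic algorithm (Theorem \ref{thm:exact}).
\end{itemize}

Our proofs rely on no cited result, but several of the ideas are borrowed. The
divisibility argument in Lemma \ref{lem:fill} is the one behind ServerFilling
\cite{wcfs}, and is familiar from bin packing with divisible sizes \cite{cgj}.
Comparing volumes through Lindley's recursion \cite{lindley} is classical. The
closest precedent for turning this into a competitive ratio is Li
\cite[Theorem 8]{li}: for ordinary jobs on identical machines, any
work-conserving policy has ratio at most twice the ratio of the largest to the
smallest job size. In the lower bound, setting batches of need-$1$ jobs against a
stream of need-$K$ jobs is Vaze's idea \cite{vaze}, and making a backlog costly
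by a long stream is standard, see e.g.\ \cite{mpt}. What we add there is the
pattern of growing phases and gaps.

\section{System Model}
We use the unit-size model of \cite{vaze}. There are $K=2^m\ge 2$ servers, slots
$t=1,2,\dots$, and a finite set $\cJ$ of jobs. Job $j$ arrives at the start of
slot $a_j$ and has need $\sfs_j\in\{1,2,4,\dots,K\}$. In each slot, an algorithm
processes a set of available jobs of total need at most $K$, and these jobs leave
at the end of that slot. An online algorithm makes this choice without knowing
whether or what jobs arrive later.

The flow time of a job is the number of slots it spends in the system, including
the one in which it is processed. Let $n_\cA(t)$ be the number of jobs that
algorithm $\cA$ leaves waiting at the {\it end} of slot $t$, and let the
{\it volume} $V_\cA(t)$ be the sum of their needs, with $V_\cA(0)=0$. The total
flow time is then
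\begin{equation}\label{eq:flow}
F_\cA=|\cJ|+\sum_{t\ge1} n_\cA(t).
\end{equation}
With $\opt$ an optimal offline schedule, the competitive ratio is
$$\mu_\cA=\sup_\sigma\frac{\bbE\{F_\cA(\sigma)\}}{F_\opt(\sigma)},$$
where $\sigma$ ranges over nonempty inputs and the expectation is over the random
choices of $\cA$, if any.

\section{WarmUp}
Call a job {\bf small} if its need is $1$, and {\bf large} if its need is $K$.
The rest of this section only motivates the input used in the lower bound.

Suppose that $K/2$ small jobs arrive, and that a large job arrives in every slot
for a long time. An algorithm that postpones the small jobs pays about $K/2$ per
slot. By processing them at once it pays only about $2$ per slot, but it falls
one large job behind. One would like to repeat this until the backlog is big.

If the stream of large jobs never pauses, however, then after $r$ batches the
offline schedule is itself about $r/2$ slots behind, and postponing the next
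batch loses only a factor of order $K/r$. This affects the deterministic argument
in \cite{vaze}, where a bounded number $r$ of wasted slots is treated like $r=0$.
For $r$ near $\sqrt K$, the two comparisons made there give a ratio of order
$\sqrt K$ only.

We therefore skip one large job for every $K$ small jobs, which is exactly the
room that the offline schedule needs. We also let the time between batches grow
so fast that only the last batch matters to the offline cost.

\section{Lower Bound}
\begin{theorem}\label{thm:lb}
Every randomized online algorithm has competitive ratio at least $K/8+1/2$, and
every deterministic one has competitive ratio at least $K/2$, even if all jobs
have unit size and need $1$ or $K$.
\end{theorem}
\begin{proof}
{\bf Input:} Fix an integer $b$ with $1\le b<K$. For $i\ge1$, {\bf phase} $i$
consists of the slots $i!,\dots,(i+1)!-1$, and has length $L_i=i\cdot i!$. In the
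first slot of each phase, $b$ small jobs arrive. This slot is a {\bf gap} if the
total number of small arrivals thereby reaches or passes a new multiple of $K$.
One large job arrives in every slot that is not a gap. Let $\sigma_i$ be the
input consisting of phases $1,\dots,i$. It has $\lfloor ib/K\rfloor$ gaps, and
between $L_i$ and $(i+1)!+ib$ jobs.

{\bf Offline cost:} Schedule $\sigma_i$ as follows. Up to and including slot
$i!$, process $K$ small jobs in each gap, and the newly arrived large job in each
other slot. This always leaves fewer than $K$ jobs waiting, all of them small.
Process the remaining small jobs in slot $i!+1$, and process each large job that
arrives after slot $i!$ one slot after its arrival. Thus, after slot $i!$, at
most one job is left waiting in each slot of phase $i$, and none later. By
\eqref{eq:flow}, as $i\to\infty$ with $K$ fixed,
\begin{equation}\label{eq:opt}
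F_\opt(\sigma_i)\le (i+1)!+ib+K\cdot i!+L_i=(2+o(1))L_i .
\end{equation}

{\bf Online cost:} Let $p_i$ be the probability that the online algorithm $\cA$
processes some small job during phase $i$. Since $\cA$ is online, $p_i$ is the
same for all the inputs $\sigma_k$ with $k\ge i$.

We first count small jobs. With probability $1-p_i$, at least $b$ of them wait
throughout phase $i$. Since $|\cJ|\ge L_i$, \eqref{eq:flow} gives
\begin{equation}\label{eq:small}
\bbE\{F_\cA(\sigma_i)\}\ge \bigl(1+(1-p_i)b\bigr)L_i .
\end{equation}

Next we count large jobs. Let $t$ be a slot of phase $i$. At least $t-ib/K$ large
jobs arrive in slots $1,\dots,t$. Each of these slots processes at most one large
job, and none if it processes a small job. The expected number of them that
process a small job is at least $p_1+\dots+p_{i-1}$. Hence
$\bbE\{n_\cA(t)\}\ge p_1+\dots+p_{i-1}-ib/K$, and summing over phase $i$,
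\begin{equation}\label{eq:large}
\bbE\{F_\cA(\sigma_i)\}\ge \bigl(p_1+\dots+p_{i-1}-ib/K\bigr)L_i .
\end{equation}

{\bf Comparison:} Let $p=\liminf_i p_i$. If $p>b/K$, then the coefficient of
$L_i$ in \eqref{eq:large} tends to infinity, and $\mu_\cA=\infty$ by
\eqref{eq:opt}. So assume that $p\le b/K$. Along a subsequence with $p_i\to p$,
\eqref{eq:opt} and \eqref{eq:small} give
$$\mu_\cA\ge\frac{1+(1-p)b}{2}.$$
Choosing $b=K/2$, we have $p\le1/2$, and so $\mu_\cA\ge K/8+1/2$. If $\cA$ is
deterministic, choose $b=K-1$ instead. Then each $p_i$ is $0$ or $1$ and $p<1$,
so $p=0$ and $\mu_\cA\ge K/2$.
\end{proof}

{\it Discussion:} The algorithm enters the proof only through the numbers $p_i$,
and both \eqref{eq:small} and \eqref{eq:large} are linear in them. This is why
randomization needs no separate treatment.

\section{Algorithm: {\bf RA}}
We recall the algorithm from \cite{vaze}. List the jobs available in slot $t$ by
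non-decreasing need, breaking ties by arrival time. The {\it window} $S_i(t)$ is
the longest run of consecutive jobs that starts with the $i$th job of the list
and has total need at most $K$.

Algorithm {\bf RA}: If some window has total need exactly $K$, process the first
such window. Otherwise, process $S_1(t)$.

\begin{theorem}\label{thm:ub}
If all jobs have unit size, and $K$ and all needs are powers of $2$, then
$F_\ra\le K F_\opt$ for every input. In particular, {\bf RA} is
$(K+1)$-competitive.
\end{theorem}

\subsection{Proof for Theorem \ref{thm:ub}}
We use only the following property of {\bf RA}, whose proof comes after that of
the theorem.

\begin{lemma}\label{lem:fill}
In every slot, {\bf RA} either occupies all $K$ servers or processes all the
available jobs.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ub}]
Let $x(t)$ be the total need of the jobs arriving in slot $t$. By Lemma
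\ref{lem:fill}, and because $\opt$ has only $K$ servers,
\begin{align*}
V_\ra(t)&=\max\{V_\ra(t-1)+x(t)-K,\ 0\},\\
V_\opt(t)&\ge\max\{V_\opt(t-1)+x(t)-K,\ 0\}.
\end{align*}
Both volumes start at $0$, so by induction on $t$,
\begin{equation}\label{eq:volume}
V_\ra(t)\le V_\opt(t).
\end{equation}
Since every need lies between $1$ and $K$,
\begin{equation}\label{eq:count}
n_\ra(t)\le V_\ra(t)\le V_\opt(t)\le K\,n_\opt(t).
\end{equation}
Summing over $t$ and using \eqref{eq:flow}, we get $F_\ra\le KF_\opt$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fill}]
Let the available jobs have needs $\sfs_1\le\dots\le\sfs_r$. If their sum is less
than $K$, then {\bf RA} processes $S_1(t)$, which contains them all. Otherwise,
let $i$ be the largest index with $\sfs_i+\dots+\sfs_r\ge K$. The possibly empty
sum $\sfs_{i+1}+\dots+\sfs_r$ is less than $K$. Both this sum and $K$ are
multiples of $\sfs_i$, since the needs and $K$ are powers of $2$. The sum is
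therefore at most $K-\sfs_i$, which forces $\sfs_i+\dots+\sfs_r=K$. So a window
of total need exactly $K$ exists, namely $S_i(t)$, and {\bf RA} processes such a
window.
\end{proof}

\begin{remark}
ServerFilling takes the shortest prefix of the available jobs, in arrival order,
that has total need at least $K$ (all of them if there is no such prefix). It
processes jobs of this prefix in non-increasing order of need for as long as they
fit. The proof of Lemma \ref{lem:fill}, applied to the prefix, shows that the
lemma holds for ServerFilling too. Hence ServerFilling is $K$-competitive under
the assumptions of Theorem \ref{thm:ub}.
\end{remark}

{\it Discussion:} The analysis in \cite{vaze} aims at an additive bound on the
number of remaining jobs, of the form $K-1$ plus twice the number that $\opt$
has, and the job classes serve that aim. The multiplicative bound
\eqref{eq:count} is enough for the theorem, and it does not depend on which
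full window is chosen. The preference of {\bf RA} for small needs is worth a
further factor of $2$, as we show in the Appendix.

\begin{theorem}\label{thm:exact}
If all jobs have unit size, and $K\ge2$ and all needs are powers of $2$, then the
competitive ratio of {\bf RA} is exactly $K/2$.
\end{theorem}

\section{Conclusions}
For unit-size jobs, with $K$ and all needs powers of $2$, the $\Theta(K)$ bound
rests on two elementary facts. An algorithm that fills the servers whenever it
can has the least remaining volume, and volume determines the number of jobs up
to a factor of $K$. Conversely, an online algorithm must either keep batches of
small jobs waiting with constant probability, or build up an unbounded backlog of
large jobs. In this model, the best deterministic ratio is $K/2$. The best
randomized ratio lies between $K/8+1/2$ and $K/2$, and we leave its value open.

\begin{thebibliography}{9}
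\bibitem{vaze} R. Vaze. Scheduling multi-server jobs is not easy. arXiv preprint,
April 2024.

\bibitem{wcfs} I. Grosof, M. Harchol-Balter, and A. Scheller-Wolf. WCFS: A new
framework for analyzing multiserver systems. {\it Queueing Systems} 102, 2022.

\bibitem{sfsrpt} I. Grosof, Z. Scully, M. Harchol-Balter, and A. Scheller-Wolf.
Optimal scheduling in the multiserver-job model under heavy traffic.
{\it Proc. ACM Meas. Anal. Comput. Syst.} 6(3), 2022.

\bibitem{leonardi} S. Leonardi. A simpler proof of preemptive total flow time
approximation on parallel machines. In {\it Efficient Approximation and Online
Algorithms}, LNCS 3484, Springer, 2006.

\bibitem{cgj} E. G. Coffman, Jr., M. R. Garey, and D. S. Johnson. Bin packing
with divisible item sizes. {\it Journal of Complexity} 3(4), 1987.

\bibitem{lindley} D. V. Lindley. The theory of queues with a single server.
{\it Proc. Cambridge Philos. Soc.} 48(2), 1952.

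\bibitem{li} W. Li. On the asymptotic optimality of work-conserving disciplines
in completion time minimization. arXiv:1912.12535, 2020.

\bibitem{mpt} R. Motwani, S. Phillips, and E. Torng. Nonclairvoyant scheduling.
{\it Theoretical Computer Science} 130(1), 1994.
\end{thebibliography}

\section{Appendix: Proof of Theorem \ref{thm:exact}}
\begin{proof}
By Theorem \ref{thm:lb}, it suffices to show that $F_\ra\le\frac K2F_\opt$. Let
$u_\cA(t)$ be the number of small jobs that $\cA$ leaves waiting at the end of
slot $t$, with $u_\cA(0)=0$. We claim that for all $t$,
\begin{equation}\label{eq:units}
u_\ra(t)-u_\opt(t)\le K-1 .
\end{equation}
If fewer than $K$ small jobs are available to {\bf RA} in slot $t$, this is
immediate. Otherwise, $S_1(t)$ consists of $K$ small jobs and {\bf RA} processes
it. Since $\opt$ sees the same arrivals and processes at most $K$ small jobs, the
difference does not increase in slot $t$. So \eqref{eq:units} holds by induction.

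Each waiting job contributes at least $2$ and at most $K$ to
$V_\cA(t)+u_\cA(t)$. Adding \eqref{eq:volume} and \eqref{eq:units}, we get
\begin{align*}
2n_\ra(t)&\le V_\ra(t)+u_\ra(t)\\
&\le V_\opt(t)+u_\opt(t)+K-1\\
&\le K n_\opt(t)+K-1 .
\end{align*}
As $K$ is even, $n_\ra(t)\le\frac K2 n_\opt(t)+\frac K2-1$. Sum this over the
slots with $n_\ra(t)>0$. There are at most $|\cJ|$ of these, because {\bf RA}
processes a job in each of them. By \eqref{eq:flow},
$$F_\ra\le|\cJ|+\frac K2\sum_t n_\opt(t)+\Bigl(\frac K2-1\Bigr)|\cJ|
=\frac K2F_\opt .$$
\end{proof}

\end{document}
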